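# Convergence and Divergence in Gaussian Native Spaces for Reinforcement Learning and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouland et al. bound the native space error of a Galerkin approximation of a value function by the power function, provided that the Galerkin method is convergent. This paper asks which placements of Gaussian centers have that property. For every exponentially stable closed loop on a convex invariant set, the method diverges for tensor grids, for centers chosen greedily by the power function, and almost surely for random centers. In one dimension it diverges for every placement. In higher dimensions the error bound itself fails by a superexponential factor when one node of a uniform grid is moved slightly. The controller escapes both effects: for arbitrary centers, the gradient that defines it is a best approximation up to a factor polynomial in the number of centers.

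## I. Introduction

Let a control-affine system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^d,$$

be regulated to the origin by a feedback $\mu$, and write $\psi=f+g\mu$. The running cost is $r=Q+\mu^{\mathsf T}R\mu$, with $Q$ and $R$ positive definite. On an invariant set $\Omega$, the value function $v$ of this feedback solves

$$Av:=\psi\cdot\nabla v=-r,\qquad v(0)=0.\tag{1}$$

Policy iteration then replaces $\mu$ by $\mu^+=-\frac12R^{-1}g^{\mathsf T}\nabla v$.

Galerkin methods for (1) go back to Beard, Saridis and Wen [2], and the solvability of (1) is examined in [3]. Bouland et al. [1] pose the equation in the native space $H$ of a kernel $\mathfrak K$. For distinct centers $\Xi_N=\{\xi_1,\dots,\xi_N\}\subset\Omega$, they set $H_N=\operatorname{span}\{\mathfrak K_{\xi_j}\}$ and

$$v_N=P_Nv:=\operatorname*{argmin}_{u\in H_N}\|A(u-v)\|_{L^2(\Omega)}.\tag{2}$$

The projection $P_N$ is their $G_N\mathcal A$. They prove that

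$$\|v-v_N\|_H\le C\rho_N\|q\|_{L^2(\Omega)}\quad\text{if }v=\mathcal Kq:=\int_\Omega\mathfrak K_y\,q(y)\,dy,\tag{3}$$

where $\rho_N$ is the maximum of the power function, and they deduce a bound on the controller error. Two hypotheses are left unverified. One is a persistence of excitation (PE) condition, equivalent to injectivity of $A$ on $H_N$. The other is convergence of the method, which is used through its consequence

$$\sup_N\Lambda_N<\infty,\qquad \Lambda_N:=\|P_N\|_{H\to H}.$$

Least-squares projection for compact operators can diverge, as the constructed examples of Seidman [4] and of Spies and Temperini [5] show. Abstract criteria are collected in [6], but they do not decide the matter for a given kernel. Positive results for kernels concern other settings: symmetric collocation for Lyapunov equations [7], least squares for elliptic equations [8], and a semidefinite scheme for optimal control with algebraic rates [9]. The inverse inequalities of [10] assume finite smoothness and depend on the separation of the centers.

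This paper studies the hypothesis for the Gaussian kernel, one of the two kernel families used in the simulations of [1]. It is the natural test case. Its native space contains no nonzero constants [11], so $A$ is injective on $H$, unlike on a Matérn space.

### A. Summary of New Results

The results hold for every system that satisfies the standing assumptions of Section II-A.

1. **The controller bound needs neither hypothesis.** The PE condition always holds, and $\nabla v_N$ is a best uniform approximation up to the factor $CN^{2d+4}$ (Theorem 1). No separation of the centers is required. If $v=\mathcal Kq$, the controller error is of order $\rho_N^2$, up to this factor and logarithms.
2. **The method is not convergent for the usual centers.** We have $\Lambda_N\to\infty$ for tensor grids, for the greedy rule suggested in [1], and almost surely for independent random centers (Theorems 2 and 3).
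3. **The estimate (3) is false without the convergence hypothesis.** Moving one node of a uniform grid can make $\|v-v_N\|_H$ unbounded, although $v=\mathcal Kq$ and $\rho_N$ decays superexponentially (Theorem 4).

## II. Theoretical Foundations

### A. Symbols and Definitions

The set $\Omega$ is compact and convex, with $0$ in its interior. The functions $f,g,\mu$ are smooth near $\Omega$, with $f(0)=0$ and $\mu(0)=0$. We assume that $\Omega$ is positively invariant under the flow $\phi_t$ of $\psi$, that all trajectories in $\Omega$ tend to $0$, and that $D\psi(0)$ is Hurwitz. Trajectories then enter any neighborhood of $0$ in a uniformly bounded time, and hence

$$\sup_{x\in\Omega}\|D\phi_t(x)\|\le Ce^{-t/C}.\tag{4}$$

By a *value function* we mean a solution of (1) for some smooth positive definite $Q$.

The norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{C^1}$ are taken on $\Omega$. The constant $C\ge1$ may change from line to line. It depends on the system, on $\Omega$ and on fixed parameters, but never on the centers or on polynomial degrees. A sequence of center sets may be indexed by any infinite set of integers $N$, and it need not be nested.

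The basic scale is

$$s_n:=n^{-n/2},\qquad n\ge1.$$

Note that $C^n=s_n^{o(1)}$, and that $s_m=s_n^{\theta+o(1)}$ if $m/n\to\theta$.

For a power series $F=\sum F_\alpha x^\alpha$, define the submultiplicative norms $|F|_a=\sum|F_\alpha|a^{|\alpha|}$. Fix $a>0$ and a real ball $B$. Polynomials of degree at most $n$ satisfy

$$|p|_a\le C^n\int_B|p|,\qquad \|\nabla p\|_\infty\le Cn^2\|p\|_\infty.\tag{5}$$

The first inequality follows from a Legendre expansion on a cube in $B$. The second is Markov's inequality for convex bodies [12].

### B. The Gaussian Kernel and Its Native Space

Rescaling the state reduces any fixed width to $\mathfrak K(x,y)=e^{-|x-y|^2/2}$. With $\gamma(x)=e^{-|x|^2/2}$, we have $\mathfrak K(x,y)=\gamma(x)\gamma(y)e^{x\cdot y}$. The native space consists of the functions $\gamma F$ for which

$$\|\gamma F\|_H^2=\sum_\alpha\alpha!\,F_\alpha^2<\infty;$$

see [11], [13]. The Cauchy–Schwarz inequality gives $|F(z)|\le e^{|z|^2/2}\|\gamma F\|_H$ on $\mathbb C^d$. If $\deg p\le n$, then

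$$\|\gamma p\|_H\le|p|_{\sqrt n}\le|p|_1/s_n.\tag{6}$$

The constant $1$ only narrowly fails to lie in $H$. Let $e_m$ be $\gamma$ times the Taylor polynomial of degree $m$ of $1/\gamma$. Expanding the identity $\|\gamma e^{t|x|^2/2}\|_H^2=(1-t^2)^{-d/2}$ in $t$, and estimating the tail of the exponential series, gives

$$\|e_m\|_H^2=\sum_{j\le m/2}\frac{\Gamma(j+d/2)}{\Gamma(d/2)\,j!}\sim c_d\,m^{d/2},\qquad \|1-e_m\|_{C^1}\le C^ms_m.\tag{7}$$

*1) Derivatives.* We use the inequalities

$$\|D^{k+1}u\|_\infty\le L\|D^ku\|_\infty,\qquad k=0,1,2.\tag{8}$$

By (5), they hold with $L=Cn^2$ when $u=\gamma p$ and $\deg p\le n$.

They also hold with $L=CN^2$ for every $u\in H_N$. Indeed, restrict a partial derivative of $u$ of order at most two to a segment with unit direction $\vartheta$. The result is $\gamma$ times a sum $\sum_jp_j(t)e^{t\vartheta\cdot\xi_j}$ with $\deg p_j\le2$. This sum is a $C^1$ limit of exponential sums with $3N$ bounded real exponents, so Theorem A of the Appendix applies. By convexity, each point of $\Omega$ lies on $d$ segments in $\Omega$ whose lengths are bounded below and whose directions are uniformly independent. This proves (8).

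*2) Approximation.* Let $\Pi_N$ be the $H$-orthogonal projection onto $H_N$. The power function [14] is

$$\mathcal P_{H,N}(x)=\operatorname{dist}_H(\mathfrak K_x,H_N)=\max\{u(x):\|u\|_H\le1,\ u|_{\Xi_N}=0\}.$$

We set

$$\rho_N=\max_\Omega\mathcal P_{H,N},\qquad\delta_N=\inf_{u\in H_N}\|1-u\|_\infty .$$

The definition of $\rho_N$ and the identity $(\mathcal Kq,u)_H=(q,u)_{L^2}$ give

$$\|(I-\Pi_N)u\|_\infty\le\rho_N\|(I-\Pi_N)u\|_H,\qquad\|(I-\Pi_N)\mathcal Kq\|_H\le C\rho_N\|q\|_2.\tag{9}$$

The same identity shows that $\mathcal KL^2$ is dense in $H$. Thus $\Pi_N\to I$ strongly whenever $\rho_N\to0$.

Let $n(N)\sim(d!\,N)^{1/d}$ be the least integer $n$ with $\binom{n+d}{d}>N$. Some nonzero polynomial of degree at most $n(N)$ vanishes on $\Xi_N$. By (5) and (6), every choice of centers therefore satisfies

$$\rho_N\ge C^{-n(N)}s_{n(N)}.\tag{10}$$

We call a sequence of center sets *efficient* if $\rho_N=s_{n(N)}^{1+o(1)}$.

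## III. Offline Approximation in the Gaussian Native Space

### A. The Operator Framework

**Lemma 1.** *If $u$ satisfies (8) with $L\ge1$, then $\|\nabla u\|_\infty\le CL^{d+2}\|Au\|_2$.*

*Proof.* Differentiate $u=u\circ\phi_T-\int_0^T(Au)\circ\phi_t\,dt$ and let $T\to\infty$. By (4),
$$\|\nabla u\|_\infty\le C\|\nabla Au\|_\infty.$$
For $0<\epsilon\le1$ and $w\in C^2$, compare $w$ with its linear Taylor polynomial at $x$ on the set $x+\epsilon(\Omega-x)\subset\Omega$. This yields
$$\|\nabla w\|_\infty\le C\big(\epsilon\|D^2w\|_\infty+\epsilon^{-1-d/2}\|w\|_2\big).$$
For $w=Au$, (8) gives $\|D^2w\|_\infty\le CL^2\|\nabla u\|_\infty$. Take $\epsilon$ to be a small multiple of $L^{-2}$ and absorb the first term. ∎

**Lemma 2.** *Fix $a>0$. For all $u=\gamma F\in H$ and $n\ge1$:*

- (a) $|F|_a+\|u\|_{C^1}\le C^n(\|u\|_2+s_n\|u\|_H)$;
- (b) $\|\nabla u\|_\infty\le C^n(\|Au\|_2+s_n\|u\|_H)$;
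- (c) $\|\nabla u\|_\infty\le Cn^2\|u\|_\infty+C^ns_n\|u\|_H$.

*Proof.* Let $p$ be the Taylor polynomial of $F$ of degree $n$. By Cauchy–Schwarz,
$$|F-p|_a\le\Big(\sum_{k>n}\frac{(da^2)^k}{k!}\Big)^{1/2}\|u\|_H\le C^ns_n\|u\|_H.$$
Taking $a$ large gives the same bound for $\|u-\gamma p\|_{C^1}$. It remains to estimate $\gamma p$, using (5) for (a), Lemma 1 for (b), and (8) for (c). ∎

The next lemma lets us choose our divergent examples to be value functions.

**Lemma 3.** *Let $X$ be either $H$ or the space $\mathcal KL^2$ with norm $\|q\|_2$. Let $X_0=\{v\in X:v(0)=0,\ \nabla v(0)=0\}$. Then $X_0$ contains a nonempty open set of value functions.*

*Proof.* By (4) and the variational equations, $V=\int_0^\infty|\phi_t|^2dt$ is $C^2$. It vanishes with its gradient at $0$, and $AV=-|x|^2$. Since $X$ is dense in $C^2(\Omega)$, we can approximate $V$ in $C^2$ while keeping these finitely many linear constraints.

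Any $w\in C^2$ with $\nabla w(0)=0$ satisfies $|Aw(x)|\le C\|w\|_{C^2}|x|^2$. Hence a large multiple $v\in X_0$ of a good approximation satisfies
$$Q:=-Av-\mu^{\mathsf T}R\mu\ge|x|^2.$$
The same estimate gives $Q\ge|x|^2/2$ throughout a neighborhood of $v$ in $X_0$. ∎

### B. Rates of Convergence for the Controller

**Theorem 1.** *For any distinct centers in $\Omega$, the PE condition holds, and*
$$\|\nabla u\|_\infty\le CN^{2d+4}\|Au\|_2\qquad\text{for all }u\in H_N.\tag{11}$$
*For every $v\in C^1(\Omega)$, the approximation (2) satisfies*
$$\|\nabla(v-v_N)\|_\infty\le CN^{2d+4}\inf_{u\in H_N}\|\nabla(v-u)\|_\infty.$$

*Proof.* Lemma 1 and (8) give (11). If $u\in H_N$ and $Au=0$, then $u$ is constant, and so $u=0$ because $1\notin H$. This is the PE condition.

For $u\in H_N$, the function $A(v_N-u)$ is the $L^2$-orthogonal projection of $A(v-u)$ onto $AH_N$. Therefore $\|A(v_N-u)\|_2\le C\|\nabla(v-u)\|_\infty$. Apply (11) to $v_N-u$ and use the triangle inequality. ∎

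**Corollary 1.** *Let $v$ be a value function. Set $\mu_N^+=-\frac12R^{-1}g^{\mathsf T}\nabla v_N$, $\ell_N=\log(e/\rho_N)$, and*
$$E_N=\|\mu^+-\mu_N^+\|_\infty+\|v-(v_N-v_N(0))\|_\infty.$$

- (a) *If $v\in H$, then $E_N\le CN^{2d+4}\ell_N^2\,\rho_N\|v\|_H$.*
- (b) *If $v=\mathcal Kq$, then $E_N\le CN^{2d+4}\ell_N^2\,\rho_N^2\|q\|_2$.*
- (c) *If $v$ is a polynomial of degree $k$, then $E_N\le C_vN^{2d+4}\ell_N^{2+k/2+d/4}\rho_N$.*
- (d) *If $v$ is smooth near $\Omega$ and $\rho_N\le e^{-N^\theta}$ for some $\theta>0$ and all large $N$, then $E_N=O(N^{-j})$ for every $j$.*

*Proof.* We have $E_N\le C\|\nabla(v-v_N)\|_\infty$. Lemma 2(c) with $n=\lceil\ell_N\rceil$, together with (9), gives
$$\|\nabla(I-\Pi_N)u\|_\infty\le C\ell_N^2\rho_N\|(I-\Pi_N)u\|_H,\qquad u\in H.\tag{12}$$
Parts (a) and (b) follow from Theorem 1, (9) and (12).

For (c), apply (12) to $u=ve_m$ with $m=\lceil\ell_N\rceil$. If $\deg p\le m$, then $\|x_i\gamma p\|_H\le\sqrt{m+1}\,\|\gamma p\|_H$. Hence (7) gives $\|u\|_H\le C_vm^{k/2+d/4}$ and $\|v-u\|_{C^1}\le C_v\rho_N$.

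For (d), take $m=\lceil N^{\theta/2}\rceil$. Jackson's theorem provides a polynomial $p$ of degree at most $m$ with $\|v-\gamma p\|_{C^1}=O(m^{-j})$ for every $j$. By (5) and (6), $\|\gamma p\|_H\le C_vC^m/s_m$. Apply (12) to $u=\gamma p$. ∎

### C. A Criterion for Divergence

The residual does not see the additive constant in $v_N$. The next theorem shows that this destroys stability whenever the constant $1$ is, on a logarithmic scale, as hard to approximate as the power function allows.

**Theorem 2.** *Suppose that $\rho_N\to0$ and $\delta_N\ge\rho_N^{1+o(1)}$. Then $\Lambda_N\to\infty$, and there is a value function $v\in H$ with $\sup_N\|v_N\|_H=\infty$.*

*Proof.* Define $n$ by $s_{n+1}<\rho_N\le s_n$. Fix $0<\epsilon<1/2$, and set
$$m=\lfloor(1-\epsilon)n\rfloor,\qquad M=\lceil(1+\epsilon)n\rceil.$$
By (7), $\|e_M\|_H$ grows only polynomially in $n$.

*Step 1: nearly constant functions have large norm.* Suppose that $\|u\|_H\le\|e_M\|_H$ and that $\|u-c\|_\infty\le s_n^{1+o(1)}$ for constants $c\to1$. We claim that
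$$\|u\|_H\ge(1-o(1))\|e_m\|_H.\tag{13}$$
Write $u-ce_M=\gamma F$. By (7) and Lemma 2(a), $|F|_1\le s_n^{1+o(1)}$. By (6), the terms of $F$ of degree at most $m$ contribute a function of $H$-norm at most $|F|_1/s_m\to0$. Truncation by degree is an orthogonal projection in $H$, and it therefore maps $u$ to $ce_m+o(1)$. This proves (13).

By (7) and (9), the claim applies to $u=\Pi_Ne_M$ with $c=1$. Consequently,
$$\|(I-\Pi_N)e_M\|_H^2\le\|e_M\|_H^2-(1-o(1))\|e_m\|_H^2.\tag{14}$$

*Step 2: removal of the smallest singular values.* Put $\theta=s_n^{1+\epsilon/2}$. The singular value decomposition of $A|_{H_N}$ gives a splitting $H_N=H_+\oplus H_-$ that is orthogonal both in $H$ and for the form $(A\cdot,A\cdot)_{L^2}$, with
$$\|Au\|_2\ge\theta\|u\|_H\ \text{ on }H_+,\qquad\|Au\|_2\le\theta\|u\|_H\ \text{ on }H_-.$$
Write $\Pi_Ne_M=u_++u_-$. The definition of $\delta_N$ and Lemma 2(b) with index $M$ give
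$$\delta_N|u_-(0)|\le\|u_--u_-(0)\|_\infty\le C^M(\theta+s_M)\|e_M\|_H=s_n^{1+\epsilon/2+o(1)}.$$
The hypothesis on $\delta_N$ now implies $u_-(0)\to0$. Step 1 therefore applies to $u_+$ with $c=1-u_-(0)$, and
$$\|u_+\|_H\ge(1-o(1))\|e_m\|_H.\tag{15}$$

*Step 3: the Galerkin projection of $e_M$.* Let $\Pi_+$ be the $H$-orthogonal projection onto $H_+$. Since $A1=0$, (7) gives
$$\|\Pi_+P_Ne_M\|_H\le\theta^{-1}\|AP_Ne_M\|_2\le\theta^{-1}\|A(e_M-1)\|_2\le s_n^{\epsilon/2+o(1)}\to0.$$
On the other hand,
$$\Pi_+P_Ne_M=u_++\Pi_+P_N(I-\Pi_N)e_M.$$
Thus $\Lambda_N\|(I-\Pi_N)e_M\|_H\ge\|u_+\|_H-o(1)$. By (7), (14) and (15),
$$\liminf\Lambda_N^2\ge\left[\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{d/2}-1\right]^{-1}.$$
Letting $\epsilon\to0$ proves that $\Lambda_N\to\infty$.

*Step 4: a value function.* Let $S=\operatorname{span}\{\gamma,x_1\gamma,\dots,x_d\gamma\}$. For $X=H$, the space $X_0$ of Lemma 3 is $S^\perp$. Since $\Pi_N\to I$ on $S$, for large $N$ each $v\in H$ can be written as $v_0+\Pi_N\sigma$, with $v_0\in X_0$, $\sigma\in S$ and $\|\sigma\|_H\le2\|v\|_H$. Hence $\Lambda_N\le3\|P_N|_{X_0}\|+2$. By the uniform boundedness principle, $P_Nv$ is unbounded for a dense set of $v\in X_0$. Lemma 3 completes the proof. ∎

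### D. Grids, Greedy Centers and Random Centers

To bound $\delta_N$ from below, we use differential operators that annihilate $H_N/\gamma$. For a real polynomial $\omega$, set $\bar\omega(x)=\mathbb E\,\omega(x+Z)$, where $Z$ is a standard normal vector. Since $1/\gamma(x)=\mathbb E\,e^{x\cdot Z}$,
$$\omega(\partial)e^{\xi\cdot x}=\omega(\xi)e^{\xi\cdot x},\qquad\omega(\partial)(1/\gamma)=\bar\omega/\gamma.\tag{16}$$

**Lemma 4.** *Let $\omega,\omega_+,\omega_-$ have degree at most $M$, where $M\ge1$.*

- (a) *On $\Omega$ we have $|\bar\omega|\le C^M|\omega|_{\sqrt M}$. If $\omega\ge0$ on $\mathbb R^d$, then also $\bar\omega\ge C^{-M}|\omega|_{\sqrt M}$ on $\Omega$.*
- (b) *There is a probability density $\varphi_M$ on $\Omega$ such that $|\int\varphi_M\,\omega(\partial)G|\le C^M|\omega|_M\|G\|_\infty$ for all smooth $G$.*
- (c) *There is a constant $C_0$ with the following property. If $\omega_++\omega_-$ vanishes on $\Xi_N$, if $\omega_+$ is nonnegative and nonzero, and if $|\omega_-|_{\sqrt M}\le C_0^{-M}|\omega_+|_{\sqrt M}$, then $\delta_N\ge C^{-M}s_M$.*

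*Proof.* (a) The upper bound follows from $|\omega(y)|\le|\omega|_{\sqrt M}\,e^{\sqrt M|y|}$. For the lower bound, note that the density of $x+Z$ is at least $C^{-M}$ on the ball of radius $\sqrt M$, and apply (5) to $\omega(\sqrt M\,\cdot)$.

(b) Choose a cube $[-a,a]^d\subset\Omega$, and let $\varphi_M$ be proportional to $\prod_i(a^2-x_i^2)_+^M$. The normalizing factor is at most $C^M$. Cauchy's estimate gives $|\partial^\alpha\varphi_M|\le C^M\alpha!\le C^MM^{|\alpha|}$ on the cube for $|\alpha|\le M$. Integrate by parts; all boundary terms vanish.

(c) Put $\omega=\omega_++\omega_-$ and $G=(1-u)/\gamma$, where $u\in H_N$. For large $C_0$, (16) and (a) give
$$\omega(\partial)G=\bar\omega/\gamma\ge C^{-M}|\omega_+|_{\sqrt M}\quad\text{on }\Omega.$$
Also $|\omega|_M\le2|\omega_+|_{\sqrt M}/s_M$. Part (b) yields $\|G\|_\infty\ge C^{-M}s_M$. ∎

**Theorem 3.** *The hypotheses of Theorem 2 hold, and hence $\Lambda_N\to\infty$, in each of the following cases.*

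- (a) *The centers form tensor grids $X_1\times\dots\times X_d\subset\Omega$, with arbitrary nodes and $\min_i|X_i|\to\infty$. For $d=1$, this covers every sequence of center sets.*
- (b) *The sequence of center sets is efficient.*
- (c) *The centers are chosen greedily: $\xi_{k+1}$ maximizes $\mathcal P_{H,k}$ on $\Omega$.*
- (d) *The centers are independent samples from a bounded density on $\Omega$. Here the conclusion holds almost surely.*

*The sequences in (c), and almost surely those in (d), are efficient.*

*Proof.* (a) Let $n=\min_i|X_i|$. In one dimension, suppose that $\|\gamma F\|_H\le1$ and that $F$ vanishes at $n$ points of a fixed interval. The interpolation remainder formula and Cauchy's estimate on circles of radius $\sqrt n$ give, on that interval,
$$|F|\le C^n\max|F^{(n)}|/n!\le C^ns_n.$$
For a tensor grid, $1-\mathcal P_{H,N}^2$ is the product of the corresponding univariate quantities. Hence
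$$\rho_N\le C^ns_n.\tag{17}$$

Next, consider any set of centers on which one coordinate, say $x_1$, takes at most $n$ values. List these values as $z_1,\dots,z_M$, with repetitions so that $M\in\{n,n+1\}$ is even. The polynomial $\omega=\prod_j(x_1-z_j)$ vanishes at the centers and is bounded below by $-C^M$. Put $\omega_+=\omega+C^M$ and $\omega_-=-C^M$. Since $|\omega_+|_{\sqrt M}\ge1/s_M$, Lemma 4(c) gives, for large $n$,
$$\delta_N\ge C^{-n}s_n.\tag{18}$$
Together, (17) and (18) prove (a).

(b) Write $n=n(N)$. Fix $0<\epsilon<1$, and choose $\eta\in(0,1)$ with $\epsilon^d+(1-\eta)^d>1$. Put $k=\lceil n/2\rceil$ and $M=2k+2\lceil\epsilon n\rceil$.

For large $N$, the pairs of polynomials $(h,p)$ with $\deg h\le\epsilon n$ and $\deg p\le(1-\eta)n$ form a space of dimension greater than $N$. So there is a nonzero pair for which
$$\omega_0=|x|^{2k}h+p$$
vanishes on $\Xi_N$. The two summands share no monomials. By (5), (6) and the definition of $\rho_N$,
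$$|p|_1\le|\omega_0|_1\le C^n\|\gamma\omega_0\|_\infty\le C^n\rho_N|\omega_0|_{\sqrt M}.$$
Multiplying by $M^{(1-\eta)n/2}$ and using efficiency, we obtain
$$|p|_{\sqrt M}\le s_n^{\eta+o(1)}\big((dM)^k|h|_{\sqrt M}+|p|_{\sqrt M}\big).$$
It follows that $h\neq0$ and $|p|_{\sqrt M}\le s_n^{\eta+o(1)}M^k|h|_{\sqrt M}$.

Now split $h\omega_0$ into $\omega_+=|x|^{2k}h^2$ and $\omega_-=hp$. Applying (5) to $h(\sqrt M\,\cdot)$ on a ball inside $\{1/2\le|x|\le1\}$ gives
$$|\omega_+|_{\sqrt M}\ge C^{-n}M^k|h|_{\sqrt M}^2.$$
Thus $|\omega_-|_{\sqrt M}\le s_n^{\eta+o(1)}|\omega_+|_{\sqrt M}$. Lemma 4(c) yields $\delta_N\ge s_n^{1+2\epsilon+o(1)}$. Since $\epsilon$ is arbitrary, (b) follows.

(c) We compare determinants, as is customary for greedy algorithms [15]. For nested centers, let $\pi_k=\mathcal P_{H,k}(\xi_{k+1})$. The Gram matrix $\mathbb K_N=[\mathfrak K(\xi_i,\xi_j)]$ has determinant $\prod_{k=1}^{N-1}\pi_k^2$.

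For $1\le k<N$, split the series of $e^{x\cdot y}$ before the term of order $n(k)$. This writes $\mathbb K_N$ as a matrix of rank at most $k$ plus a positive semidefinite matrix of trace at most $NC^{n(k)}s_{n(k)}^2$. That trace bounds the $(k+1)$st largest eigenvalue of $\mathbb K_N$, and the largest eigenvalue is at most $N$. Therefore
$$\sum_{k=1}^{N-1}\log(\pi_k/s_{n(k)})\le CNn(N).$$

We claim that the centers are efficient as soon as
$$\sum_{k=1}^{N-1}\log(\rho_k/\pi_k)=O(Nn(N)).\tag{19}$$
Under (19), the numbers $\log(\rho_k/s_{n(k)})$ have sum at most $CNn(N)$. By (10), each is at least $-Cn(N)$. For fixed $0<\theta<1$ and large $N$, one of them with $(1-\theta)N\le k<N$ is therefore at most $Cn(N)/\theta$. For this $k$,
$$\rho_N\le\rho_k\le s_{n(N)}^{(1-\theta)^{1/d}+o(1)}.$$
Letting $\theta\to0$ proves the claim. Greedy centers have $\pi_k=\rho_k$, so (c) follows from (b).

(d) It remains to verify (19). Condition on $\xi_1,\dots,\xi_k$. Choose $x_0\in\Omega$ and a function $u=\gamma F$ of unit norm that vanishes at these centers and has $u(x_0)=\rho_k$. Then $|u|\le\mathcal P_{H,k}\le\rho_k$. By Lemma 2(a) and (10),
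$$|F|_a\le C^{n(k)}F(x_0)\qquad\text{for each fixed }a.$$
Apply Theorem B of the Appendix to $F/F(x_0)$ on each line through $x_0$, and integrate in polar coordinates. The subset of $\Omega$ where $|F|<e^{-tn(k)}F(x_0)$ has volume at most $Ce^{-t/C}$.

Since the density is bounded and $\pi_k\ge|u(\xi_{k+1})|$, the nonnegative variables $T_k=n(k)^{-1}\log(\rho_k/\pi_k)$ satisfy
$$\mathbb P(T_k>t\mid\xi_1,\dots,\xi_k)\le Ce^{-t/C}.$$
Hence $\mathbb E\exp(c\sum_{k<N}T_k)\le C^N$ for some $c>0$. Markov's inequality and the Borel–Cantelli lemma give $\sum_{k<N}T_k=O(N)$ almost surely. This implies (19). ∎

### E. Failure of the Native Space Estimate

Theorem 3 leaves open whether (3) might hold for some other reason. The next theorem shows that it does not hold in general, even for quasi-uniform centers.

**Theorem 4.** *Let $d\ge2$. Fix a nondegenerate axis-parallel box $B\subset\Omega$ and an integer $\lambda\ge1$, and put $\kappa=\lambda(d-1)$. Take the uniform grid on $B$ with $n$ nodes in the first direction and $\lambda n$ nodes in each other direction. Form $\Xi_N$ by moving one corner along its edge in the first direction through the distance*
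$$\tau=C_1^n\,n^{-\kappa n}.$$
*If the constant $C_1$ is large enough, then $\rho_N\le C^nn^{-n/2}$ for large $n$, while some value function $v=\mathcal Kq$ satisfies*
$$\|v-v_N\|_H\ge C^{-n}\,n^{(\kappa-1)n/2}\qquad\text{for infinitely many }n.$$

*Proof.* Write the grid as $X_1\times\dots\times X_d$, and let the corner $\xi$ be moved to $y$. Let $H'$ be the span of the kernels at the unmoved centers, and let $\Pi'$ and $P'$ be the orthogonal and Galerkin projections onto $H'$. The unmoved centers contain a grid with at least $n-1$ nodes in each direction. By (17), their power function is at most $C^ns_n$, and so is $\rho_N$.

Set $p=(I-P')\mathfrak K_y\in H_N$ and $\epsilon=\|Ap\|_2$. Then $Ap\perp AH'$, and
$$P_Nv=P'v+(v,w)_H\,p,\qquad w:=\epsilon^{-2}A^*Ap.\tag{20}$$
Steps 1–3 use only that $\tau$ is at most half the grid spacing. Their constants do not depend on $C_1$.

*Step 1: the old kernel is close to $H'$ in $C^1$.* Interpolate $z\mapsto e^{zt}$ by a polynomial at the nodes $X_i\setminus\{\xi_i\}$, where $\xi_i$ is the $i$th coordinate of $\xi$. Let $r_i(t)$ be the error at $z=\xi_i$. The remainder formula, applied to $e^{zt}$ and $ze^{zt}$, gives
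$$|r_i(t)|+|r_i'(t)|\le C^n/(|X_i|-1)!$$
for bounded $t$. The function $u_\xi(x)=\gamma(\xi)\gamma(x)\prod_ir_i(x_i)$ belongs to $\mathfrak K_\xi+H'$. Since $\sum_i|X_i|=(1+\kappa)n$,
$$\|u_\xi\|_{C^1}\le C^ns_n^{2+2\kappa}.\tag{21}$$

*Step 2: the native distance of the new kernel from $H'$.* The polynomial
$$W(x)=\prod_i\prod_{z\in X_i\setminus\{\xi_i\}}(x_i-z)$$
vanishes at the unmoved centers. Equal spacing and the inequality $m!\ge(m/e)^m$ give $|W(y)|\ge C^{-n}$. By (6), $\|\gamma W\|_H\le C^ns_n^{-1-\kappa}$. Consequently,
$$\|(I-\Pi')p\|_H=\operatorname{dist}_H(\mathfrak K_y,H')\ge C^{-n}s_n^{1+\kappa}.\tag{22}$$

*Step 3: a lower bound for $\epsilon$.* By (11), $\|p-p(0)\|_\infty\le C^n\epsilon$. The first coordinate takes $n+1$ values on $\Xi_N$, so (18) gives $|p(0)|\le C^n\epsilon/s_n$.

Let $\omega(x)=\prod_{z\in X_1}(x_1-z)$ and $G=(p-p(0))/\gamma$. By (16),
$$\omega(\partial)G=\gamma(y)\omega(y)e^{y\cdot x}-p(0)\,\bar\omega/\gamma.$$
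Integrate this identity against $\varphi_n$. We have $|\omega|_n\le C^ns_n^{-2}$ and $|\omega|_{\sqrt n}\le C^ns_n^{-1}$, so Lemma 4(a),(b) gives $|\omega(y)|\le C^n\epsilon s_n^{-2}$. Since $|\omega(y)|\ge C^{-n}\tau$,
$$\epsilon\ge C^{-n}\tau s_n^2.\tag{23}$$

*Step 4: the coefficient in (20).* Recall that $\tau=C_1^ns_n^{2\kappa}$. By (21) and (23), we can fix $C_1$ so that $\epsilon\ge2\|Au_\xi\|_2$.

The formula $w(z)=\epsilon^{-2}(A\mathfrak K_z,Ap)_{L^2}$ shows that $w$ vanishes at the unmoved centers. It also gives
$$w(y)=1,\qquad|w(\xi)|=\epsilon^{-2}|(Au_\xi,Ap)_{L^2}|\le\tfrac12.$$
Hence
$$\|\nabla w\|_\infty\ge\frac1{2\tau},\qquad\|w\|_H\le\frac C\epsilon\le\frac{C^n}{\tau s_n^2}.$$

Let $\sigma$ be the $L^2$-orthogonal projection of $w$ onto $S=\operatorname{span}\{\gamma,x_1\gamma,\dots,x_d\gamma\}$, so that $\|\sigma\|_H\le C\|w\|_H$. Because $d\ge2$, the unmoved centers include $d+1$ affinely independent corners of $B$. The function $w$ vanishes there, so $\|\sigma\|_{C^1}\le C\|w-\sigma\|_\infty$. Lemma 2(a) with index $3n$ now gives
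$$\frac1{2\tau}\le C\|w-\sigma\|_{C^1}\le C^n\Big(\|w-\sigma\|_2+\frac{s_n}\tau\Big).$$
Thus $\|w-\sigma\|_2\ge C^{-n}s_n^{-2\kappa}$ for large $n$.

*Step 5: the error.* Take $q=(w-\sigma)/\|w-\sigma\|_2$ and $v=\mathcal Kq$. Since $q\perp S$ in $L^2$, we have $v(0)=0$ and $\nabla v(0)=0$. Also $(v,w)_H=\|w-\sigma\|_2$. Apply $I-\Pi'$ to $v-P_Nv$, and use (9), (20) and (22):
$$\|v-P_Nv\|_H\ge C^{-n}s_n^{1-\kappa}-C^ns_n.$$
The second term is negligible. On the space $X_0$ of Lemma 3 with $X=\mathcal KL^2$, the operators $(2C)^ns_n^{\kappa-1}(I-P_N)$ therefore have unbounded norms. By the uniform boundedness principle, their values are unbounded at a dense set of points. By Lemma 3, this set contains a value function. ∎

<u>Observations:</u>

(1) For $d=2$ and $\lambda=1$, the estimate (3) fails by a factor of at least $C^{-n}\sqrt{n!}$. For $d\ge3$ or $\lambda\ge2$, the native space error is unbounded. On the same centers and for the same value function, Corollary 1(b) bounds the controller error by $C^nn^{-n}$.

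(2) Imposing $v_N(0)=0$ does not rescue (3). Fix an unmoved corner $\zeta$, and put $Jv=v-v(0)\mathfrak K_\zeta/\gamma(\zeta)$. Let $P'$ be the Galerkin projection onto $JH'$, and set $p=(I-P')J\mathfrak K_y$ and $w=\epsilon^{-2}J^*A^*Ap$. The proof of Theorem 4 then applies, with $Ju_\xi$ in place of $u_\xi$.

(3) Theorem 3 also gives the exact logarithmic rate of greedy selection,
$$\log(1/\rho_N)\sim\tfrac1{2d}(d!\,N)^{1/d}\log N.$$
This sharpens the bound $\rho_N\le Ce^{-cN^{1/d}}$ of [16]. By (10), no placement does better. By Theorem 3(b), every placement that does equally well makes the Galerkin method divergent.

## IV. The Benchmark System

The planar example in [1] has $g=(0,k(x_1))^{\mathsf T}$, where $k(x_1)=2+\cos2x_1$. Its optimal value function is $v=\frac12x_1^2+x_2^2$, and its optimal closed loop is
$$\psi(x)=\Big(-x_1+x_2,\ -\tfrac12x_1-\tfrac12\big(1+k(x_1)^2\big)x_2\Big)^{\mathsf T}.$$
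Since $k\ge1$, this field does not point outward on any side of a square $\Omega=[-a,a]^2$. The function $v$ is a strict Lyapunov function, and $D\psi(0)$ has eigenvalues $-3\pm\sqrt{7/2}$. The standing assumptions therefore hold.

For the Gaussian kernel, two hypotheses behind (3) fail in this example. The polynomial $v$ does not belong to $H$ [13], and by Theorem 3 the method is not convergent on grids or on greedy centers. Corollary 1(c) nevertheless gives
$$\|\mu^+-\mu_N^+\|_\infty\le\exp\big(-(c+o(1))\sqrt N\log N\big).$$
Here $c=1/4$ for square grids, and $c=\sqrt2/4$ for greedy centers and, almost surely, for random centers. These statements assume exact integration and exact arithmetic.

## V. Conclusion

For Gaussian kernels, the Galerkin method of [1] diverges in the native norm on grids, greedy centers and random centers, and its native space error estimate can fail superexponentially. The controller obeys a power function bound, up to polynomial and logarithmic factors, for every placement of the centers.

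The convergence question is settled for all placements only when $d=1$. For $d\ge2$, Theorem 2 shows that a convergent placement would have to satisfy $\delta_N\le\rho_N^{1+c}$ for some $c>0$ and all large $N$. Whether a convergent placement exists remains open. The exponent $2d+4$ has not been optimized, and the results concern a single evaluation and improvement step.

## VI. Appendix

The proofs use the following two published results.

**Theorem A** (Benko, Erdélyi and Szabados [17], after the substitution $x=e^t$). *Let $E(t)=\sum_{j=0}^nc_je^{\lambda_jt}$, with real coefficients and distinct real exponents. Then, for $a<b$,*
$$\max_{[a,b]}|E'|\le\Big(11\sum_j|\lambda_j|+\frac{128(n+1)^2}{b-a}\Big)\max_{[a,b]}|E|.$$

**Theorem B** (Cartan's minimum modulus estimate [18, Ch. I, Theorem 11]). *Let $G$ be holomorphic on $|z|\le2ea$, with $G(0)=1$ and $|G|\le e^\Gamma$, and let $0<\eta<1$. Then*
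$$\log|G(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\Gamma$$
*for all $|z|\le a$ outside a family of discs whose radii sum to at most $4\eta a$.*
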